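# The Price of Geometry in Federated and Sequential Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-step methods for saddle point problems, including Federated Dual Extrapolation, work in any norm. Their guarantees scale with the range $B$ of a strongly convex regularizer, which can exceed the squared diameter $D^2$ by a polynomial in the dimension. In smooth minimization, the Frank–Wolfe method avoids this factor. We prove that saddle point methods cannot avoid it in general, even on bilinear problems.

With two heterogeneous clients and unlimited local computation, the worst-case duality gap after $R$ rounds is $\tilde\Theta(\beta\min\{D^2,B/R\})$, where $\beta$ is the smoothness. This holds even with messages of $d^{1.9}$ bits in dimension $d$. The same rate is optimal for randomized parallel methods with exact gradients.

The obstruction also occurs in standard domains. To reach a fixed constant accuracy in extensive-form games of size $N$, deterministic first-order methods need $N^{\Omega(1)}$ gradient evaluations, and randomized ones need $2^{\Omega(\sqrt{\log N})}$.

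## 1 Introduction

Robust training, adversarial learning and equilibrium computation all lead to saddle point problems (SPP), often with constraints and with data held by several parties. Bai and Bullins (2023) introduced Federated Dual Extrapolation (FeDualEx) for this setting. Their analysis allows an arbitrary norm and measures the domain by a bound $B$ on the Bregman divergence of a 1-strongly convex function. The sequential version of their method has gap $\beta B/T$ after $T$ iterations. They leave heterogeneous clients as an open direction.

The parameter $B$ hides the dependence on dimension. On a Euclidean ball it is of order $D^2$, and on a simplex it is larger by a logarithm. On the boxes and spectral balls of the FeDualEx experiments, measured in their own norms, it is larger by a polynomial in the dimension. The same happens on the strategy sets of extensive-form games.

For smooth minimization this cost is avoidable. The Frank–Wolfe method has error $O(\beta D^2/T)$ in every norm (Jaggi, 2013), and it needs one communication round per step however different the clients are. This suggests a question:

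> Is there a method for smooth convex-concave problems whose cost is polynomial in $\beta D^2/\epsilon$ and at most polylogarithmic in the dimension, in every geometry? Can local computation provide one?

Euclidean lower bounds cannot answer it, because there $B$ and $D^2$ have the same order. We answer it negatively, and show that the linear dependence on $B$ is optimal up to one logarithm.

| Setting | Known upper bound | Lower bound here | Methods covered |
|---|---|---|---|
| Two clients, $R$ rounds | gap $O(\beta\min\{D^2,B/R\})$ | same, up to a logarithm | randomized, unlimited local work |
| $T$ batches of exact gradients | gap $O(\beta\min\{D^2,B/T\})$ | same, up to a logarithm | randomized |
| $N\times N$ matrix games | $O(\log N)$ queries | $\Omega(\log N/\log\log N)$ | randomized |
| Extensive-form games | $N^{O(1)}$ queries | $N^{\Omega(1)}$ | deterministic |
| Extensive-form games | $N^{O(1)}$ queries | $2^{\Omega(\sqrt{\log N})}$ | randomized |

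*Table 1: The first two rows are worst-case over geometries. The last three concern payoffs in $[-1,1]$ and a fixed constant gap.*

**Our Contributions:**

- We determine the round complexity of heterogeneous federated SPP over general geometries, up to a logarithm (Section 4). Only the length of the messages is restricted, not their form.
- We prove the same rate for randomized methods with exact gradients. As a consequence, the $\log N$ in the complexity of matrix games is necessary up to $\log\log N$ (Section 5).
- We prove that deterministic first-order solvers for extensive-form games need polynomially many iterations in the size of the game (Section 6). To our knowledge, no earlier lower bound for general methods with exact gradients grows with the game at fixed accuracy.

## 2 Related Work

The $O(\beta B/T)$ rate is due to Nemirovski (2004) and Nesterov (2007). He et al. (2015) and Bai and Bullins (2023) give composite versions, and Wang and Kale (2026) sharpen the homogeneous federated guarantee. The lower bounds of Ouyang and Xu (2021), and the distributed ones of Arjevani and Shamir (2015), Beznosikov et al. (2020) and Woodworth et al. (2021), are Euclidean. Gidel et al. (2017) obtain Frank–Wolfe rates for SPP under additional assumptions such as strong convexity.

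For matrix games, Hadiji et al. (2023), Kornowski and Shamir (2025) and Wu and Fang (2026) prove query lower bounds that grow with $1/\epsilon$. Karmarkar et al. (2026) give a near-optimal dependence on $\epsilon$. We study the dependence on size at fixed $\epsilon$.

Extensive-form games are commonly solved through sequence-form gradients (von Stengel, 1996), by counterfactual regret minimization (Zinkevich et al., 2007) or by smoothing (Hoda et al., 2010). Fan et al. (2024) prove regret lower bounds against adversarial losses. Those bounds do not cover a solver that controls both players of a fixed game. Hazan and Koren (2016) prove polynomial lower bounds for best-response oracles, which reveal much less than a gradient.

Our proofs borrow several ideas:

- Settling a dispute at its first point of disagreement comes from refereed computation (Feige and Kilian, 1997; Canetti et al., 2011).
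- Lemma 2 is a weak form of the pointer-chasing bound of Nisan and Wigderson (1993).
- Hiding a planted matrix in Gaussian noise follows Simchowitz et al. (2018).
- Section 6 uses search with lies (Rivest et al., 1980) and the vertex argument of Beck and Fiala (1981).

## 3 Preliminaries and Definitions

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_a$ for a standard basis vector. Logarithms are natural. The letters $c,C,C_0$ denote positive absolute constants, and $\mathrm{TV}$ is total variation distance.

### 3.1 Composite Saddle Point Optimization

The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=f(x,y)+\psi_1(x)-\psi_2(y),\qquad f=\frac1M\sum_{m=1}^Mf_m .$$
The error of an output is $\mathrm{Gap}(\hat x,\hat y)=\max_y\phi(\hat x,y)-\min_x\phi(x,\hat y)$. We call $f$ *$\beta$-smooth* if $g=(\nabla_xf,-\nabla_yf)$ satisfies $\|g(z)-g(z')\|_*\le\beta\|z-z'\|$. All our instances are bilinear, with $\psi_1=\psi_2=0$.

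**Definition 1 (Geometry).** A *$(D,B)$-geometry of dimension $d$* consists of compact convex sets $\mathcal X,\mathcal Y$ in spaces of dimension at most $d$, a norm on the product space, and a differentiable 1-strongly convex function $\ell$ on that space. For all $z,z'\in\mathcal X\times\mathcal Y$ we require
$$\|z-z'\|\le D,\qquad \ell(z)-\ell(z')-\langle\nabla\ell(z'),z-z'\rangle\le B .$$

Algorithms know the geometry and have unlimited computing power.

### 3.2 Federated Protocols and First-Order Methods

**Definition 2 (Protocol).** In an *$(R,\Lambda)$-protocol*, client $m$ knows $f_m$ completely. In each of $R$ rounds, every client uploads $\Lambda$ bits, and all uploads are then broadcast. The server outputs a feasible pair. Shared randomness is allowed.

This covers any number of local steps and any aggregation rule.

**Definition 3 (Method).** An *$(M,T)$-method* makes $T$ adaptive batches of at most $M$ queries to the exact operator $g$, at arbitrary points of the ambient space. It then outputs a feasible pair.

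### 3.3 Extensive-Form Games

We consider two-player zero-sum games with perfect recall and losses in $[-1,1]$. In sequence form, a strategy assigns to each sequence of the player's own observations and actions the product of the probabilities of those actions. The expected loss of the first player is $x^\top Ay$, where $A$ sums chance probability times loss over terminal nodes.

The *size* $N$ is the larger number of sequences of a player. A method knows both strategy sets and learns about $A$ through $g(x,y)=(Ay,-A^\top x)$.

## 4 The Federated Lower Bound

### 4.1 The Hard Geometry

Each player proposes a word, and the loss is decided where the two words first differ. A long word can therefore be tested with a loss of constant size. Short fingerprints make this test bilinear in polynomial dimension.

Fix $n=kL\ge2$ and an alphabet of size $Q\ge32$. A *word* is $\alpha=(\alpha_0,\dots,\alpha_n)$, where $\alpha_0$ is a fixed public symbol. Its $i$-th *segment* is $(\alpha_{(i-1)L},\dots,\alpha_{iL})$. For $(i-1)L<j\le iL$, its *$j$-th prefix* is $(\alpha_{(i-1)L},\dots,\alpha_{j-1})$.

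Assign to every string $s$ of length at most $L$ a unit vector $\xi(s)\in\mathbb R^b$ such that
$$|\langle\xi(s),\xi(s')\rangle|\le\delta:=\frac1{16n}\qquad(s\ne s').$$
Normalized random sign vectors achieve this with $b=O(n^3\log Q)$, by Hoeffding's inequality and a union bound. Let $w_j(\alpha)$ be $\xi$ of the $j$-th prefix of $\alpha$.

We use *encodings* $x(\alpha)=(x^1,\dots,x^k)$ and $y(\alpha)=(y^1,\dots,y^k)$ in which $x^i$ and $y^i$ depend only on the $i$-th segment. The sets $\mathcal X,\mathcal Y$ are the convex hulls of the encodings.

**Definition 4.** A bilinear form $f=\sum_{i\le k}f^i(x^i,y^i)$ is *tame* if $|f^i|\le5$ on all pairs of encodings. It *defends* the word $\theta$ if, for every word $\alpha$,
$$f(x(\alpha),y(\theta))\ge\mathbf 1[\alpha\ne\theta]-\tfrac18,\qquad f(x(\theta),y(\alpha))\le-\mathbf 1[\alpha\ne\theta]+\tfrac18 .$$

### 4.2 Analysis of the Round Complexity

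**Theorem 1 (Main).** *Let $R,\Lambda\ge2$, $\beta,D>0$ and $B\ge CD^2\log(R\Lambda)$. There is a $(D,B)$-geometry of dimension*
$$d\le C\sqrt\Lambda\,R^9\log^2(R\Lambda)$$
*with the following property. For every two-client $(R,\Lambda)$-protocol, there are $\beta$-smooth bilinear $f_1,f_2$ on which, with probability at least $3/4$,*
$$\mathrm{Gap}(\hat x,\hat y)\ge c\,\beta\min\Big\{D^2,\ \frac{B}{R\log(R\Lambda)}\Big\}.$$

Take $\Lambda=(CR)^{C}$ with $C$ large. Then $\Lambda\ge d^{1.9}$, and $d$ is polynomial in $R$. With $B$ of order $D^2R\log R$, the gap stays above $c\beta D^2$ for $d^{\Omega(1)}$ rounds. Some limit on $\Lambda$ is necessary, since a client can upload its whole matrix with $\tilde O(d^2)$ bits.

The bound is tight up to the logarithm. One linear minimization against $g(z_0)$ gives gap at most $\beta D^2$. Dual extrapolation on the averaged operator gives $O(\beta B/R)$ with one gradient per client per round (Nesterov, 2007; Bai and Bullins, 2023, Theorem 4).

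**Outline of Proof Technique.** The first lemma supplies the geometry.

**Lemma 1 (Geometry).** *Any encodings as above admit a $(\sqrt{8k},\,8n\log Q)$-geometry in which every tame form is 37-smooth.*

The second lemma hides a word from the server. Let $\varphi_1,\dots,\varphi_n$ be independent uniformly random maps from the alphabet to itself. Put $\theta_0=\alpha_0$ and $\theta_j=\varphi_j(\theta_{j-1})$. Client 1 holds the odd maps and client 2 holds the even maps.

**Lemma 2 (Pointer Chasing).** *If $Q\ge512n^3(2\Lambda+\log Q)$, then after $n-1$ rounds the server guesses $\theta_n$ with probability at most $1/16$.*

Appendix B builds a tame form for each client from that client's maps alone, so that the average defends $\theta$. A pair with small gap then reveals $\theta_n$.

**Remark on Heterogeneity.** Both clients satisfy the convexity, smoothness and boundedness assumptions of FeDualEx, with no gradient noise. Under these assumptions alone, local steps cannot improve the worst-case rate of the synchronized method by more than a logarithm.

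## 5 Lower Bounds in Sequential and Parallel Settings

Theorem 1 counts bits, so it does not cover exact real gradients. A different instance handles them.

### 5.1 General Geometries

**Theorem 2.** *Let $M\ge1$, $T\ge2$, $\beta,D>0$ and $B\ge CD^2\log(MT)$. There is a $(D,B)$-geometry of dimension $d\le CMT^{11}\log^2(MT)$ with the following property. For every randomized $(M,T)$-method, there is a $\beta$-smooth bilinear $f$ on which, with probability at least $3/4$,*
$$\mathrm{Gap}(\hat x,\hat y)\ge c\,\beta\min\Big\{D^2,\ \frac{B}{T\log(MT)}\Big\}.$$

A homogeneous federated algorithm with $K$ gradient calls per round is an $(M,KR)$-method. A term of order $B/(KR)$, as in the FeDualEx bound, is therefore necessary up to a logarithm. The proof in Appendix C masks the test of each symbol with a small Gaussian matrix.

### 5.2 Matrix Games

**Corollary 1.** *A randomized method that finds a pair with gap below $1/2$, with probability at least $1/2$, in every $N\times N$ game with entries in $[-1,1]$ needs $\Omega(\log N/\log\log N)$ gradient queries.*

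## 6 Extensive-Form Games

The geometries of Theorems 1 and 2 are built for the proof. We now show that game trees already contain the obstruction.

**Theorem 3.** *For $M\ge1$ and $T\ge2$, there is a family of extensive-form games with common strategy sets, size $N\le CMT^{62}$, and $O(\log T)$ moves per player, such that every deterministic $(M,T)$-method has gap at least $7/4$ on some member.*

The gap never exceeds 2. So in the worst case a deterministic method makes little progress during its first $c(N/M)^{1/62}$ batches. This covers full-gradient counterfactual regret minimization, mirror prox and dual extrapolation, with any regularizer and any rule for choosing steps from the observed gradients. The whole game tree also has size polynomial in $MT$.

**Theorem 4.** *For $M\ge1$ and $T\ge2$, there is a family of extensive-form games with common strategy sets and $\log N\le C\log T\,\log(MT)$ such that every randomized $(M,T)$-method has gap at least $1/2$, with probability at least $3/4$, on some member.*

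**Outline of Proof Technique.** In a game tree the players do not commit to a word, so fingerprints are unavailable. A referee can instead find a disputed position by bisection. This takes about $\log T$ symbols of about $\log(MT)$ bits each, which gives Theorem 4.

A tree of polynomial size allows only $O(\log T)$ bits in total, so Theorem 3 needs symbols of constant size. Three devices make this possible.

1. Each player gets a private random seed, and the correct symbols depend on it. An uninformed strategy is then uniformly random relative to the correct symbols, although each symbol is easy to guess.
2. A search that tolerates lies (Algorithm 1) ends at a disagreement at some position $a$. Unless $a=1$, it has also seen many agreements at positions $a-1$ or higher.
3. We subtract the probability that those agreements occur by luck. This changes the game very little, but it makes the gradient *exactly* independent of the later secrets.

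> **Algorithm 1: The referee's search** ($n=2^h$ positions, $J=h+2$)
>
> Each test concerns a position and returns *agree* or *disagree*.
>
> 1. Test position $n$. If it agrees, stop; this is the *null outcome*. Otherwise set $a=n$ and $s=h$.
> 2. While $a>1$ and fewer than $J$ tests at positions $\ge a-1$ have agreed:
>    - Test position $j=\max\{1,a-2^s\}$.
>    - If it agrees, set $s\leftarrow\max\{s-1,0\}$.
>    - Otherwise set $a\leftarrow j$ and $s\leftarrow s+1$.

**Lemma 3 (Length of the Search).** *For every sequence of test results, Algorithm 1 stops after at most $H=3h+2J=5h+4$ tests.*

## 7 Conclusion and Future Work

The range of the regularizer is a real cost of saddle point optimization. In the worst case it cannot be removed by randomization, by parallel queries, or by local computation at heterogeneous clients.

We have not optimized the exponents of $d$ and $N$, and our bounds do not rule out better methods on particular domains. For extensive-form games, our polynomial bound covers only deterministic methods. Whether randomized methods can manage with $N^{o(1)}$ exact gradients remains open.

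# Appendices

Appendix A gives two reductions used several times. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 1. Appendices D and E prove Theorems 3 and 4.

## A Additional Technical Lemmas

**Lemma 4 (From Guessing to the Gap).** *Let $(f,\theta)$ be random. Suppose that no rule using the algorithm's information guesses $\theta_n$ with probability above $1/16$. Then the event that $f$ defends $\theta$ and $\mathrm{Gap}(\hat x,\hat y)<1$ has probability at most $1/6$.*

*Proof.* Write $\hat x$ and $\hat y$ as mixtures of encodings, by a fixed rule. Let $p,p'$ be the weights they give to words ending in $\theta_n$. Sampling a word from either mixture yields a guess, so $\mathbb E[p+p']\le1/8$. By Markov's inequality, $\Pr[p+p'>3/4]\le1/6$. If $f$ defends $\theta$, then
$$\mathrm{Gap}(\hat x,\hat y)\ge f(\hat x,y(\theta))-f(x(\theta),\hat y)\ge\tfrac74-p-p'.\qquad\square$$

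**Lemma 5 (Rescaling).** *Let $T\ge2$ and $B\ge D^2\log Q$. Set*
$$L=\min\Big\{T+1,\Big\lfloor\frac B{D^2\log Q}\Big\rfloor\Big\},\qquad k=\Big\lceil\frac{T+1}L\Big\rceil .$$
*Then $T+1\le n\le3T$. The geometry of Lemma 1 rescales to a $(D,B)$-geometry, and tame forms rescale to $\beta$-smooth forms. A gap of 1 becomes a gap of at least $c\beta\min\{D^2,B/(T\log Q)\}$.*

*Proof.* We have $T+1\le kL\le2(T+1)\le3T$. Multiply the norm by $\rho=D/\sqrt{8k}$, the function $\ell$ by $\rho^2$, and the form by $\beta\rho^2/37$. The Bregman bound becomes $D^2L\log Q\le B$, and a gap of 1 becomes $\beta D^2/(296k)$. Finally, $1/k\ge L/(3T)$ and $L\ge\min\{T,B/(2D^2\log Q)\}$. $\square$

## B Complete Analysis of the Federated Lower Bound

### B.1 Main Theorem and Proof

*Proof of Theorem 1.* Use the alphabet $[q]\times[q]$ with $q=\lceil C_0R^2\sqrt\Lambda\rceil$, so that $Q=q^2$. Choose $L,k$ by Lemma 5 with $T=R$. For large $C_0$, the hypothesis of Lemma 2 holds, and $\log Q=O(\log(R\Lambda))$.

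Write a symbol as $\alpha_j=(\alpha_j^{\rm l},\alpha_j^{\rm r})$. For $j\in[n]$ define the blocks
$$x_j(\alpha)=e_{\alpha^{\rm l}_{j-1}}\otimes w_j(\alpha)\otimes(1,\xi(\alpha_j)),\qquad y_j(\alpha)=e_{\alpha^{\rm r}_{j-1}}\otimes w_j(\alpha)\otimes(1,\xi(\alpha_j)),$$
and group them by segment. The dimension is at most $nqb(b+1)$, as claimed.

Let $F_j(x,y)=x_j^\top A_jy_j$, where
$$A_j=\sum_{a,a'\in[q]}e_ae_{a'}^\top\otimes I_b\otimes\begin{pmatrix}0&\xi(\varphi_j(a,a'))^\top\\-\xi(\varphi_j(a,a'))&0\end{pmatrix}.$$
On encodings,
$$F_j(x(\alpha),y(\gamma))=\langle w_j(\alpha),w_j(\gamma)\rangle\,\big\langle\xi(\varphi_j(\alpha^{\rm l}_{j-1},\gamma^{\rm r}_{j-1})),\ \xi(\gamma_j)-\xi(\alpha_j)\big\rangle .\tag{1}$$
Set $f_1=2\sum_{j\text{ odd}}F_j$ and $f_2=2\sum_{j\text{ even}}F_j$, so that $f=\sum_jF_j$. Each client's form depends only on its own maps.

*Tameness.* If the $j$-th prefixes differ, (1) has absolute value at most $2\delta$. If they coincide and $\alpha_j=\gamma_j$, it is zero. The remaining case occurs at most once per segment, and there the absolute value is at most 2. Hence $|f_m^i|\le2(2+2n\delta)\le5$.

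*The form $f$ defends $\theta$.* Put $\gamma=\theta$. If the $j$-th prefixes coincide, then $\alpha_{j-1}=\theta_{j-1}$, and (1) equals $1-\langle\xi(\theta_j),\xi(\alpha_j)\rangle\ge0$. At the first index where $\alpha$ differs from $\theta$, this value is at least $1-\delta$. Every other term is at least $-2\delta$. The sum is therefore at least $\mathbf 1[\alpha\ne\theta]-2n\delta$, and $2n\delta=1/8$. The second inequality is symmetric.

Since $R\le n-1$, Lemmas 2 and 4 give $\mathrm{Gap}\ge1$ with probability at least $5/6$. The same then holds for some fixed choice of the maps. Lemma 5 completes the proof. $\square$

### B.2 Helping Lemmas

*Proof of Lemma 1.* Let $P=Q^{L+1}$ and $p=1+1/\log P\le2$. On encodings, the component $x^i$ takes at most $P$ values $u_1,u_2,\dots$. On their span define
$$\|x^i\|=\min\Big\{\|\lambda\|_p:\ x^i=\sum_s\lambda_su_s\Big\}.$$
Define $\|y^i\|$ in the same way. On the product of these spans, put
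$$\|z\|^2=\sum_i\big(\|x^i\|^2+\|y^i\|^2\big),\qquad \ell(z)=\tfrac12\log P\,\|z\|^2 .$$

For $1<p\le2$ and $t\in[0,1]$, the sharp convexity inequality for $\ell_p$ (see Ball et al., 1994) gives
$$\|t\lambda+(1-t)\lambda'\|_p^2\le t\|\lambda\|_p^2+(1-t)\|\lambda'\|_p^2-(p-1)t(1-t)\|\lambda-\lambda'\|_p^2 .$$
Applying it to minimal representations shows that our norm satisfies the same inequality. Hence $\ell$ is 1-strongly convex. The dual of each component norm is an $\ell_{p/(p-1)}$ norm restricted to a subspace. It is strictly convex, so $\ell$ is differentiable.

Feasible points satisfy $\|z\|^2\le2k$, which gives the diameter bound. By homogeneity, the Bregman divergence is at most
$$\tfrac12\log P\,(\|z\|+\|z'\|)^2\le4k(L+1)\log Q\le8n\log Q .$$

Finally, $\|\lambda\|_1\le P^{1-1/p}\|\lambda\|_p\le e\|\lambda\|_p$. A tame form therefore satisfies
$$|f(x,y)|\le5e^2\sum_i\|x^i\|\|y^i\|\le37\|x\|\|y\|,$$
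so it is 37-smooth. $\square$

*Proof of Lemma 2.* Fix the protocol's randomness. Let $W_r$ consist of the first $r$ rounds of messages together with $\theta_1,\dots,\theta_r$. Let $\Delta_r$ be the expected total variation distance between the law of $\theta_{r+1}$ given $W_r$ and the uniform law. Then $\Delta_0=0$.

Each event $\{W_r=w\}$ is the intersection of a condition on client 1's maps and a condition on client 2's maps. The two inputs are thus independent given $W_r$.

Let $r\le n-2$, and let $\chi$ be the message sent in round $r+1$ by the owner of $\varphi_{r+2}$. For a symbol $a$, let $\varepsilon(a)$ be the distance from uniform of the law of $\varphi_{r+2}(a)$ given $(W_r,\chi)$. Given $W_r$, both $\theta_{r+1}$ and the other message are functions of the other client's input. Conditional independence gives
$$\Delta_{r+1}=\mathbb E\,\varepsilon(\theta_{r+1})\le\Delta_r+\frac1Q\sum_a\mathbb E\,\varepsilon(a).$$

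The values $\varphi_{r+2}(a)$ are independent and uniform. Their mutual informations with $(W_r,\chi)$ therefore sum to at most the entropy of $(W_r,\chi)$, which is at most $n(2\Lambda+\log Q)$. By the inequalities of Pinsker and Jensen,
$$\Delta_{r+1}\le\Delta_r+\sqrt{\frac{n(2\Lambda+\log Q)}{2Q}}\le\Delta_r+\frac1{32n}.$$
A guess succeeds with probability at most $1/Q+\Delta_{n-1}\le1/16$. $\square$

## C Complete Analysis for Exact Gradients

Let $\theta_0=1$, and let $\theta_1,\dots,\theta_n$ be independent and uniform in $[Q]$. Define
$$S_j=\begin{pmatrix}0&e_{\theta_{j-1}}e_{\theta_j}^\top\\-e_{\theta_j}e_{\theta_{j-1}}^\top&0\end{pmatrix}\otimes I_b,\qquad A_j=S_j+\eta\Gamma_j ,$$
where all entries of $\Gamma_1,\dots,\Gamma_n$ are independent standard Gaussians.

Write $c_j=\mathbf 1[\alpha_j=\theta_j]$ and $c'_j=\mathbf 1[\gamma_j=\theta_j]$. For vectors
$$x_j=(e_{\alpha_{j-1}},e_{\alpha_j})\otimes w,\qquad y_j=(e_{\gamma_{j-1}},e_{\gamma_j})\otimes w',\tag{2}$$
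we have
$$x_j^\top S_jy_j=\langle w,w'\rangle\,(c_{j-1}c'_j-c_jc'_{j-1}).\tag{3}$$

**Lemma 6 (Gaussian Masking).** *Let $b$ be arbitrary, $0<\eta\le1$ and $Q\ge2^{17}Mn^4/\eta^2$. Suppose a randomized algorithm makes $n-1$ adaptive batches, each with at most $M$ left and $M$ right products with every $A_j$. Then it guesses $\theta_n$ with probability at most $1/16$.*

### C.1 Main Theorem and Proof

*Proof of Theorem 2.* Take $Q=\lceil C_0MT^7\log(MT)\rceil$ and choose $L,k$ by Lemma 5. Set
$$\eta^{-2}=2^{11}n^2\log(32nQ^{2n}).$$
For large $C_0$, Lemma 6 applies. Encode words by (2) with $w=w_j(\alpha)$ and $w'=w_j(\gamma)$, and let $f=\sum_jx_j^\top A_jy_j$. The dimension is at most $2nQb$. A gradient query needs one left and one right product with each $A_j$.

On encodings, $\eta x_j^\top\Gamma_jy_j$ is a centered Gaussian with variance $4\eta^2$. There are at most $nQ^{2n}$ such values. With probability at least $15/16$, all of them have absolute value at most $\delta$. Call this event *good*.

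If the $j$-th prefixes differ, (3) has absolute value at most $\delta$. If they coincide and $\alpha_j=\gamma_j$, it is zero. The remaining case occurs at most once per segment and contributes at most 1. On the good event we get $|f^i|\le1+2n\delta=9/8$, so $f$ is tame.

Now put $\gamma=\theta$. When the prefixes coincide, (3) equals $1-c_j\ge0$, and it equals 1 at the first error of $\alpha$. So on the good event $f(x(\alpha),y(\theta))\ge\mathbf 1[\alpha\ne\theta]-2n\delta$. By symmetry, $f$ defends $\theta$.

By Lemmas 6 and 4, the event is good and $\mathrm{Gap}\ge1$ with probability at least $15/16-1/6>3/4$. Some fixed good instance therefore has $\mathrm{Gap}\ge1$ with probability at least $3/4$. Apply Lemma 5. $\square$

*Proof of Corollary 1.* Use the unscaled construction with $M=k=1$ and $n=T+1$. On the good event, the matrix with entries $\frac12f(x(\alpha),y(\gamma))$ has entries in $[-1,1]$. A query to it is simulated by one query to $f$, and mixed strategies have half the gap of their images in $\mathcal X\times\mathcal Y$. The matrix has $Q^n=\exp(O(T\log T))$ rows and columns. Repeating rows and columns gives every larger size. $\square$

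### C.2 Helping Lemma

*Proof of Lemma 6.* Let $\mathbb P_s$ be the experiment in which $S_j$ is replaced by zero for all $j>s$. The true experiment is $\mathbb P_n$. Under $\mathbb P_s$, the transcript is independent of $\theta_{s+1},\dots,\theta_n$.

Let $\Delta_s$ be the distance between $\mathbb P_s$ and $\mathbb P_{s+1}$, restricted to $\theta$, the algorithm's coins, and the first $s$ batches with their answers. Then $\Delta_0=0$.

Fix $1\le s\le n-1$. Let $U,V$ be the orthogonal projections onto the spans of the left and right vectors applied to $A_{s+1}$ in the first $s$ batches. Each has rank at most $Mn$. Put
$$Z=\|US_{s+1}\|_F^2+\|S_{s+1}V\|_F^2 .$$
This quantity is determined by $\theta$, the coins, and the answers to the first $s-1$ batches.

Under $\mathbb P_{s-1}$, the pair $(U,V)$ is independent of $(\theta_s,\theta_{s+1})$. Also $\mathbb E\,S_{s+1}S_{s+1}^\top=\mathbb E\,S_{s+1}^\top S_{s+1}=I/Q$. Thus $\mathbb EZ\le2Mn/Q$ under $\mathbb P_{s-1}$, and for $\tau>0$,
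$$\mathbb P_s[Z>\tau]\le\Delta_{s-1}+\frac{2Mn}{Q\tau}.\tag{4}$$

Now condition on $\theta$, the coins and all $\Gamma_j$ with $j\ne s+1$. Stop the interaction just before any batch that would raise the running value of $Z$ above $\tau$.

The products made so far reveal exactly the image of $A_{s+1}$ under the orthogonal projection $A\mapsto A-(I-U)A(I-V)$, for the current $U,V$. Each new orthogonal component is an isotropic Gaussian of variance $\eta^2$ given the past. The image of $S_{s+1}$ has squared Frobenius norm at most the running $Z$.

By the chain rule, the stopped transcripts under $\mathbb P_s$ and $\mathbb P_{s+1}$ have Kullback–Leibler divergence at most $\tau/(2\eta^2)$. By Pinsker's inequality their distance is at most $\sqrt\tau/(2\eta)$.

Couple the stopped transcripts optimally. If they coincide and no stop occurred, the first $s$ batches coincide. Together with (4), this gives
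$$\Delta_s\le\Delta_{s-1}+\frac{2Mn}{Q\tau}+\frac{\sqrt\tau}{2\eta}.$$
For $\sqrt\tau=\eta/(32n)$, each added term is at most $1/(64n)$. Hence $\Delta_{n-1}\le1/32$. Under $\mathbb P_{n-1}$, a guess of $\theta_n$ succeeds with probability $1/Q\le1/32$, which proves the lemma. $\square$

## D Complete Analysis for Extensive-Form Games

### D.1 The Games

Choose $n=2^h$ with $T<n\le2T$. Let $J,H$ be as in Lemma 3, and set
$$q=32,\qquad F=(2q)^H,\qquad m=64Mn^2F .$$

An *outcome* $o$ is a complete sequence of test results of Algorithm 1. There are at most $2^H$ outcomes. Each determines its number of tests $|o|$ and their positions $j_1,\dots,j_{|o|}$.

For a non-null outcome, let $a_o$ be the final value of $a$. Let $i_o$ be the index of the last disagreeing test, which is at position $a_o$. If $a_o>1$, we call $o$ *gated* and fix a set $G_o$ of exactly $J$ agreeing tests at positions $\ge a_o-1$.

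A game in the family is specified by distributions $\pi_{j,\omega}$ and $\pi'_{j,\omega}$ on $\mathbb Z_q^H$, for $j\in[n]$ and $\omega\in[m]$. It is played as follows.

- Chance draws independent uniform seeds $\omega,\omega'\in[m]$. Each player sees only their own seed.
- Chance draws hidden independent keys $\theta_j\sim\pi_{j,\omega}$ and $\theta'_j\sim\pi'_{j,\omega'}$.
- In the $i$-th test, at position $j$, the players privately name $\alpha_i,\gamma_i\in\mathbb Z_q$. Their *errors* are $u_i=\alpha_i-\theta_{j,i}$ and $v_i=\gamma_i-\theta'_{j,i}$. The referee announces a result, and the players see nothing else.

Let $I_i^o(u,v)$ be $\mathbf 1[u_i=v_i]$ if test $i$ of $o$ agrees, and $\mathbf 1[u_i\ne v_i]$ otherwise. Let
$$\sigma_o(u,v)=\mathbf 1[v_{i_o}=0]-\mathbf 1[u_{i_o}=0].$$
Chance also selects a hidden mode, with probability proportional to the following weights.

- *Normal mode, weight 1.* The referee announces "agree" exactly when $u_i=v_i$. The loss is $\sigma_o$, or zero for the null outcome.
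- *Scripted mode $o$, weight $q^{-J}$ for each gated $o$.* The referee announces the results in $o$. The loss is $-\sigma_o\prod_{i\notin G_o}I_i^o$.

The total weight is $Z\le1+2^Hq^{-J}=65/64$. Losses lie in $[-1,1]$, and the strategy sets do not depend on $\pi,\pi'$. Each player has at most
$$1+m\sum_{i=1}^H2^{i-1}q^i\le mF=2^{54}Mn^{62}$$
sequences. If chance draws key symbols only when they are needed, the whole tree has $O(m^22^Hq^{4H})$ nodes.

Let $x(\omega,o,\alpha)$ be the sequence-form coordinate for having seed $\omega$ and naming $\alpha\in\mathbb Z_q^{|o|}$ while the announcements follow $o$. For any vector $x$, define
$$\mu_o^x(u)=\frac1m\sum_{\omega,\alpha}x(\omega,o,\alpha)\,\Pr\big[\alpha_i-\theta_{j_i,i}=u_i\text{ for all }i\ \big|\ \omega\big].$$
Define $\nu_o^y(v)$ in the same way for the second player. The two players' seeds and keys are independent, so summing over terminal nodes gives
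$$f(x,y)=\frac1Z\sum_{o\text{ non-null}}\ \sum_{u,v}\mu_o^x(u)\,\nu_o^y(v)\,\Phi_o(u,v).\tag{5}$$
Here $\Phi_o=\sigma_o\prod_iI_i^o$ if $a_o=1$, and for gated $o$,
$$\Phi_o=\sigma_o\prod_{i\notin G_o}I_i^o\cdot\Big(\prod_{i\in G_o}I_i^o-q^{-J}\Big).\tag{6}$$

### D.2 Main Theorem and Proof

*Proof of Theorem 3.* Pad the method to $n-1$ batches and regard its output as batch $n$. We choose $\pi_t$ and $\pi'_t$ after seeing batch $t$ and before answering it. We describe the first player; the second is symmetric.

*Step 1: Choosing the keys.* Let $\mu^{x,t}$ be $\mu^x$ computed with uniform keys at all positions above $t$. We choose $(\pi_{t,\omega})_{\omega\in[m]}$ so that
$$\mu_o^{x,t}(u)=\mu_o^{x,t-1}(u)\quad\text{for all }o,u\text{ and all }x\text{ in batches }1,\dots,t.\tag{7}$$
The null outcome is included. These are at most $MnF$ linear equations, and the uniform distributions satisfy them.

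Take a vertex of the polytope defined by (7), nonnegativity and the $m$ normalization equations. It has at most $m+MnF$ nonzero entries. So $\pi_{t,\omega}$ is a point mass for all but at most $MnF$ seeds.

Call a seed *good* if all $n$ of its key distributions are point masses. The fraction of good seeds is at least $1-Mn^2F/m=63/64$.

*Step 2: The answers do not depend on later choices.* Let $x$ belong to batch $t$. Applying (7) at times $t,\dots,n$ gives $\mu^x=\mu^{x,t-1}$ in the final game. Thus $\mu^x$ is known at time $t$, and $\mu_o^x(u)$ is constant in every coordinate $u_i$ with $j_i\ge t$. Consider
$$\Psi_o(v)=\sum_u\mu_o^x(u)\,\Phi_o(u,v).$$

- If $a_o>t$, then $o$ is gated and every test in $G_o$ has position at least $t$. The coordinates $u_i$ with $i\in G_o$ occur only in the last factor of (6). That factor has mean zero over them, so $\Psi_o=0$.
- If $a_o\le t$, take any $i$ with $j_i>t$. Then $i\ne i_o$, so $\Phi_o$ depends on $(u_i,v_i)$ only through $u_i-v_i$. Summing over $u_i$ shows that $\Psi_o$ does not depend on $v_i$.

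By (5), the functional $y\mapsto f(x,y)$ therefore involves only the marginals of $\nu_o^y$ on tests at positions at most $t$. These are determined by $\pi'_1,\dots,\pi'_t$. So we can answer batch $t$ at time $t$, and the answers are the exact gradients of the final game.

*Step 3: The gap.* The output satisfies $\mu^{\hat x}=\mu^{\hat x,n-1}$. The first test is at position $n$, so under $\hat x$ the error $u_1$ is uniform on $\mathbb Z_q$.

Let $y^*$ name the correct key symbol in every test whenever its seed is good. Suppose that the mode is normal, that $\omega'$ is good and that $u_1\ne0$. Then all $v_i$ vanish and the outcome is non-null. Since test $i_o$ disagrees, $u_{i_o}\ne0$, and the loss is 1.

These three conditions hold together with probability at least $1-\frac1{65}-\frac1{64}-\frac1{32}>\frac{15}{16}$. Hence $f(\hat x,y^*)\ge7/8$. Symmetrically, some $x^*$ has $f(x^*,\hat y)\le-7/8$. The gap is at least $7/4$. $\square$

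### D.3 Helping Lemma

*Proof of Lemma 3.* Consider a moment when the loop is about to perform a test, and let $a^*>1$ be the value of $a$ at that moment. Fewer than $J$ earlier tests agreed at positions $\ge a^*-1$. We bound the number of earlier loop tests.

During those tests, let $\kappa$ be the number of binary digits of $a-a^*$, with $\kappa=0$ if $a=a^*$. Define the potential
$$\Theta=\kappa+\max\{\kappa-1-s,\,0\}\ge0 .$$
Initially $\Theta\le h$.

At a disagreement the new value of $a$ is at least $a^*>1$. So $2^s\le a-a^*$, that is, $s\le\kappa-1$. If $s=\kappa-1$, then $\kappa$ decreases and the second term stays zero. If $s<\kappa-1$, the second term decreases. In both cases $\Theta$ drops by at least 1.

An agreement raises $\Theta$ only if $1\le s\le\kappa-1$, and then by 1. Such a test is at a position $\ge a^*$. Let $n_1$ count these agreements. Let $n_0$ count the agreements with $s=0$, which are at positions $a-1\ge a^*-1$. Then $n_0+n_1\le J-1$.

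There are thus at most $h+n_1$ disagreements. Each agreement with $s\ge1$ lowers $s$, which starts at $h$ and rises only at disagreements. So there are at most $2h+n_1$ such agreements.

The number of earlier loop tests is at most $3h+2n_1+n_0\le3h+2J-2$. Adding the initial test and the current one gives $H$. $\square$

## E Randomized Methods on Extensive-Form Games

*Proof of Theorem 4.* Choose $n=2^h$ with $T<n\le2T$. Use the secrets and matrices of Appendix C with
$$Q=\lceil C_0Mn^{10}\log(Mn)\rceil,\qquad b=(Q+1)^{h+1},\qquad \eta^{-2}=2^{13}n^4\log(32nQ^{2h+2}).$$
For large $C_0$, Lemma 6 applies.

*The search.* In a test, both players privately name a symbol in $[Q]$, and the referee announces "equal" or "unequal". The first test is at position $n$, and "equal" ends the game with loss zero.

Otherwise the referee bisects $(0,n]$, moving right after "equal" and left after "unequal", until the interval is $(j-1,j]$. By then the players have named symbols $\alpha_{j-1},\alpha_j$ and $\gamma_{j-1},\gamma_j$ for its endpoints, where $\alpha_0=\gamma_0=1$. Each player has at most $(2Q)^{h+1}$ sequences, which gives the size bound.

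*The encoding.* Along the path to $j$, form a tensor product over the $h+1$ tests. For a named symbol $a$, the first player's factor is $(0,e_a)$ at an "equal" test and $(1,e_a)$ at an "unequal" test. The second player's factors are $(0,e_a)$ and $(1,-e_a)$.

Call the two products $w$ and $w'$. Then $\langle w,w'\rangle$ is the indicator that all announcements on the path are truthful, and $\|w\|_2^2,\|w'\|_2^2\le2n$. Define $x_j,y_j$ by (2).

Each $\eta x_j^\top\Gamma_jy_j$ has standard deviation at most $4n\eta$, and there are at most $nQ^{2h+2}$ of them. With probability at least $15/16$, all have absolute value at most $1/(16n)$. Call this event *good*.

*The game.* Chance secretly selects a mode.

- With probability $1/2$, announcements are truthful, and the loss at leaf $j$ is $c_{j-1}c'_j-c_jc'_{j-1}$.
- With probability $1/(2n)$ for each $j$, announcements follow the path to $j$, and the loss is $n\eta\,x_j^\top\Gamma_jy_j$.

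On the good event, losses lie in $[-1,1]$. By (3), the expected loss is
$$f(x,y)=\tfrac12\sum_jX_j(x)^\top A_jY_j(y),$$
where $X_j(x)$ and $Y_j(y)$ are the sums of the vectors $x_j$ and $y_j$ weighted by the sequence-form coordinates. These linear maps are public. A gradient query therefore needs one left and one right product with each $A_j$.

*The gap.* Let $p,p'$ be the probabilities with which $\hat x,\hat y$ name $\theta_n$ in the first test. By Lemma 6 and Markov's inequality, $p+p'\le3/4$ with probability at least $5/6$.

Let $y^*$ always name the secret symbol of the tested position. In the truthful mode, if $\alpha_n\ne\theta_n$, bisection ends with $c_{j-1}=1$ and $c_j=0$, so the loss is 1. Otherwise the loss is zero. On the good event, $2f(\hat x,y^*)\ge1-p-\frac1{16}$.

The symmetric bound holds for $\hat y$. With probability above $3/4$, the event is good and
$$\mathrm{Gap}(\hat x,\hat y)\ge\tfrac12\big(2-p-p'-\tfrac18\big)\ge\tfrac12 .$$
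Averaging yields a fixed good game with the claimed property. $\square$
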